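# Polynomial Regret Proof for Actor-Critic Methods with Weight Decay, Applied to PPO

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the one-step actor-critic method, with ordinary gradient steps and weight decay, learns near-optimal behavior in every finite episodic Markov decision process from polynomially many episodes. We make no coverage assumption, and the algorithm has no exploration bonus, visit counts, model or replay buffer. The rewards are shifted so that all values are nonpositive, and the critic learns more slowly than the actor, which reverses the usual order of the two time scales. With $S$ states, horizon $H$ and two actions, one fixed schedule has regret $\tilde O(SN^{3/4})$ after $N$ episodes. Constant learning rates reach average suboptimality $\varepsilon$ in $\tilde O(SH^2/\varepsilon^3)$ episodes. The result extends to any number of actions, to Proximal Policy Optimization (PPO) with clipping and several epochs, to aggregated states and zero-sum games, and to wide networks with nearly orthogonal features. With the usual order of time scales and the same weight decay, the method needs superpolynomially many episodes on a chain.

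## 1 Introduction

Actor-critic methods such as PPO (Schulman et al., 2017) explore only by sampling from their current policy. Their classical theory lets a fast critic evaluate a slowly changing actor (Konda & Borkar, 1999; Konda & Tsitsiklis, 2003). Holzleitner et al. (2020) carried this approach over to episodic samples, neural networks and policies that become greedy. They obtained local convergence for RUDDER and for a variant of PPO, with weight decay to keep the iterates bounded. Among their open directions are convergence to an optimal policy, convergence rates, and the original PPO algorithm.

The main obstacle to a polynomial rate is exploration. Global rates for policy gradients and neural PPO contain distribution mismatch or concentrability coefficients (Liu et al., 2019; Agarwal et al., 2021), which can be exponential in the horizon. Softmax policy gradient can need exponential time even with exact gradients (Li et al., 2021). Recent analyses of clipped PPO bound the size of the gradient (Döring et al., 2026; Su et al., 2026), and the fast actor-critic rate of Hamza & Chen (2026) relies on an exploratory behavior policy. Policy optimization is known to be efficient without coverage once it is given bonuses or randomized value estimates (Cai et al., 2020; Shani et al., 2020; Agarwal et al., 2020; Lin et al., 2026).

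We show that these additions are not needed for a polynomial guarantee. The one-step actor-critic method of Sutton & Barto (2018, Section 13.5) suffices, if it is run with weight decay and a slow critic. To our knowledge, this is the first polynomial regret bound on all finite episodic Markov decision processes (MDPs) for an actor-critic method that uses only plain gradient steps and weight decay. The mechanism is optimism. When values are nonpositive, the zero critic overestimates them, and a fast actor learns to follow this overestimate before the critic loses it.

Several ideas in the proof have earlier sources. Optimistic initial values were analyzed for $Q$-learning by Koenig & Simmons (1993) and Even-Dar & Mansour (2001), and for a model-based method by Szita & Lőrincz (2008). Machado et al. (2015) obtain such values by shifting rewards. Bhatnagar et al. (2023) showed that reversing the time scales emulates value iteration, and proved asymptotic convergence.

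Closest to our argument is V-learning (Bai et al., 2020; Tian et al., 2021; Jin et al., 2021), from which we take the induction that derives optimism from the regret at each state. V-learning uses count-based bonuses and a dedicated adversarial bandit algorithm. We replace both by a joint Lyapunov function for the critic and the gradient actor. Its actor part builds on the correspondence between reparametrized gradient descent and mirror descent (Amid & Warmuth, 2020; Ghai et al., 2022).

Our contributions are:

- polynomial regret without coverage or bonuses, under a schedule that does not depend on the problem;
- the same bounds for clipped PPO with several epochs;
- extensions to softmax policies over many actions and to a class of networks with shared weights;
- a lower bound for the usual order of time scales.

Section 2 states the main theorem and its applications. Section 3 proves the main theorem, and the appendix contains the remaining proofs.

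## 2 The Main Results

### 2.1 Abstract Setting and Main Theorem

**Preliminaries.** A set of $S$ states is divided into $H$ nonempty layers. Every transition moves to a higher layer or ends the episode, so no state occurs twice in an episode. We write an episode as $s_1,\alpha_1,r_1,s_2,\dots$, with actions $\alpha_t\in\mathcal A$. All value functions are zero after the episode ends.

The environment need not be Markov. The laws of $s_1$ and of $(r_t,s_{t+1})$ may depend on the entire past. We assume:

**(E1)** Along every chain of consecutive possible transitions, the rewards sum to a number in $[-1,1]$.

**(E2)** There are a policy $\pi^*$ and a function $v^*\le0$ on the states such that, whenever $s_t=s$,
$$\sum_\alpha\pi^*(\alpha\mid s)\,\mathbb E\big[r_t+v^*(s_{t+1})\mid \text{past},\ \alpha_t=\alpha\big]\ \ge\ v^*(s).$$

If episode $n$ starts in $s_1^n$ and has return $G_n$, the regret is
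$$\mathrm{Reg}(N)=\sum_{n=1}^N\big(v^*(s_1^n)-G_n\big).$$

For an MDP with bounded rewards, these assumptions are only a normalization. Scale the rewards so that all chain sums have modulus at most $1/2$, and subtract $1/2$ from the last reward of every episode. This preserves the ordering of policies. Then (E1) holds, and (E2) holds for an optimal policy and its value function.

**The algorithm.** Let $\mathcal A=\{0,1\}$ for now. The critic has one entry $V(s)$ per state. The actor has one logit $\theta(s)$ per state, and $\pi(1\mid s)=\sigma(\theta(s))$ with $\sigma(z)=1/(1+e^{-z})$. Both start at zero.

Episode $n$ is sampled from $\pi_n$. Let $I_n(s)$ indicate that it visits $s$. If $s=s_t$, put $\delta_t=r_t+V_n(s_{t+1})-V_n(s_t)$. The updates are
$$V_{n+1}(s)=(1-d_n)\big[V_n(s)+b_nI_n(s)\,\delta_t\big],\tag{1}$$
$$\theta_{n+1}(s)=(1-c_n(s))\big[\theta_n(s)+a_nI_n(s)\,\delta_t\,\nabla_{\theta(s)}\log\pi_n(\alpha_t\mid s)\big].\tag{2}$$
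Here $a_n,b_n$ are learning rates and $c_n,d_n$ are weight decay rates. We consider two schedules.

- **(D) Decreasing rates.** For a fixed $n_0\ge15$, let $a_n=(n+n_0)^{-1/4}$, $b_n=a_n^3$, $d_n=a_n^4$ and $c_n(s)=3b_n$.
- **(C) Constant rates.** For $0<a\le1/2$, let $a_n=a$, $b_n=a^2$, $d_n=0$ and $c_n(s)=3a^2I_n(s)$.

Under (D) all weights decay after every episode. Under (C) the critic is plain TD(0), and only the visited logits decay.

For the applications we permit two deviations. Both may depend on the current episode and on the past.

**(U1)** The gradient step in (2) may be multiplied, separately at each state, by a factor within $Ba_n$ of $1$. Here $B$ is a constant.

**(U2)** After the update, every entry of $V$ and $\theta$ may be changed by at most $\zeta_n=a_nd_n$.

**Main Theorem.**

**Theorem 1.** *Assume (E1) and (E2). Let $N\ge1$, $p\in(0,1)$ and $L=\log(3SN/p)$. With probability at least $1-p$, the iteration (1)–(2) satisfies*
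$$\mathrm{Reg}(N)\le C\,(S+HL)\,N^{3/4}\quad\text{under (D)},$$
$$\mathrm{Reg}(N)\le C\,\big(S/a^2+HLaN\big)\quad\text{under (C)}.$$
*The bounds remain valid under (U1) and (U2). The constant $C$ depends only on $n_0$ and $B$.*

A larger action set can be handled by choosing the action bit by bit in a balanced binary tree. Each pair of a state and an inner node becomes a state, and moves inside the tree have reward zero. Write $J(\pi)$ for the expected return in an MDP, and $J^*$ for its maximum.

**Corollary 1.** *In every finite episodic MDP, normalized as above, the bounds of Theorem 1 hold for $\sum_{n\le N}(J^*-J(\pi_n))$, with $S$ and $H$ replaced by $S|\mathcal A|$ and $H\lceil\log_2|\mathcal A|\rceil$. Under (D), almost surely,*
$$\frac1N\sum_{n\le N}\big(J^*-J(\pi_n)\big)=O(N^{-1/4}\log N).$$
*Under (C), with a suitable $a$, this average is at most $\varepsilon$ with probability at least $1-p$ for some $N=\tilde O(S|\mathcal A|H^2/\varepsilon^3)$.*

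*Proof.* The sum differs from $\mathrm{Reg}(N)$ by a martingale with bounded increments. Azuma's inequality bounds the difference by $C\sqrt{NL}$, which both bounds absorb. For the almost sure statement, take $p=N^{-2}$ and apply the Borel–Cantelli lemma. For the last statement, take $a$ to be a small multiple of $\varepsilon/(HL)$ in the encoded MDP. ∎

Assumption (E2) covers two further settings.

- **Aggregated states.** Suppose the states seen by the algorithm are cells of an arbitrarily large MDP with nonpositive optimal values, and that they satisfy (E1). Suppose each cell has a common optimal action, and the optimal value varies by at most $\varepsilon_0$ within it. For a cell in layer $h$, let $v^*$ be the infimum of that value minus $(H-h)\varepsilon_0$. Then (E2) holds. The regret against the true optimum exceeds the bound of Theorem 1 by at most $H\varepsilon_0N$.
- **Zero-sum Markov games.** A maximin policy and the value of the game satisfy (E2) against every opponent. Suppose both players have two actions and run (D), each on its own normalized rewards. Then the average return converges almost surely to the value of the game, at the rate in Corollary 1.

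### 2.2 Regret Bound for PPO

We consider PPO with one episode per iteration and the one-step advantages $\delta_t$. Fix a number of epochs $K$, a clipping range $\epsilon>0$ and a trust region weight $\beta\ge0$. Put $\ell_t(\theta)=\pi_\theta(\alpha_t\mid s_t)/\pi_n(\alpha_t\mid s_t)$.

The actor takes $K$ gradient ascent steps of size $a_n/K$ on
$$\sum_t\Big[\min\big\{\ell_t\delta_t,\ \mathrm{clip}(\ell_t,1-\epsilon,1+\epsilon)\,\delta_t\big\}-\beta\,\mathrm{KL}\big(\pi_n(\cdot\mid s_t)\,\|\,\pi_\theta(\cdot\mid s_t)\big)\Big].$$
The critic takes $K$ descent steps of size $1-(1-b_n)^{1/K}$ on $\frac12\sum_t(V(s_t)-r_t-V_n(s_{t+1}))^2$. Weight decay is then applied as in (1)–(2).

**Corollary 2 (Regret of PPO).** *If $a_1$ is below a constant that depends only on $\epsilon$ and $\beta$, then Theorem 1 and Corollary 1 hold for this algorithm, for every $K$. The constant $C$ depends only on $n_0$ and $\beta$.*

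*Proof.* The critic update is exactly (1). Fix a visited state with old logit $z$. Let $x$ be the displacement of the logit during the epochs, and let $g=\delta_t(\alpha_t-\sigma(z))$. This number is bounded by Lemma 2 below.

We have $|\log\ell_t|\le|x|$. While $|x|\le1$ and clipping is inactive, the derivative of the objective is
$$g\,\frac{\sigma'(z+x)}{\sigma'(z)}-\beta\big(\sigma(z+x)-\sigma(z)\big)=g+O\big((1+\beta)|x|\big).$$
For small $a_n$, induction over the epochs shows that $|x|\le2a_n|g|$ and that clipping stays inactive. The total displacement is therefore $a_ng\,(1+O((1+\beta)a_n))$, which is (U1). ∎

### 2.3 Regret Bounds for Softmax Policies and Wide Networks

The binary encoding can be avoided, at the price of a worse exponent. Let $\pi(\cdot\mid s)=\mathrm{softmax}(\theta(s))$ with $\theta(s)\in\mathbb R^{\mathcal A}$, starting at zero. Keep (1), and replace (2) by
$$\theta_{n+1}(s)=\theta_n(s)+a_nI_n(s)\big[\delta_t\nabla\log\pi_n(\alpha_t\mid s)-\tau_n\nabla\Omega(\theta_n(s))\big].\tag{3}$$
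For an exponent $k$ given below, put
$$\eta_n=(n+15)^{-k},\qquad b_n=(n+15)^{k-1},\qquad a_n=\sqrt{b_n},\qquad d_n=(n+15)^{-1}.$$

**Theorem 2.** *In every finite episodic MDP, normalized as above, the following hold for all $N$.*

*(a) (Log barrier.) Let $\Omega(\theta)=\mathrm{KL}(\mathrm{uniform}\,\|\,\mathrm{softmax}(\theta))$, $k=1/9$ and $\tau_n=\eta_n$. Then*
$$\mathbb E\,\mathrm{Reg}(N)\le CS|\mathcal A|^2N^{8/9}$$
*for an absolute constant $C$.*

*(b) (Weight decay.) Let $\Omega(\theta)=\|\theta\|^2/2$, $k=1/(4|\mathcal A|+5)$ and $\tau_n=(\eta_n/16)^{|\mathcal A|}$. Then*
$$\mathbb E\,\mathrm{Reg}(N)\le CSN^{1-k},$$
*where $C$ depends only on $|\mathcal A|$.*

For networks we return to two actions. Let actor and critic share a continuously differentiable trunk $\phi(s;\vartheta)$ of any depth:
$$\theta(s)=w^\top\phi(s;\vartheta),\qquad V(s)=v^\top\phi(s;\vartheta).$$
The heads $w,v$ start at zero. After episode $n$, all weights $(w,v,\vartheta)$ move by
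$$\sum_t\delta_t\big[a_n\nabla\log\pi(\alpha_t\mid s_t)+b_n\nabla V(s_t)\big].$$
Then $w$ and $v$ are multiplied by $1-3b_n$ and $1-d_n$, respectively. The rates are those of (D).

**Corollary 3 (Networks with shared weights).** *There is $c>0$, depending only on $n_0$, with the following property. Put $\iota=c(HN)^{-2}$. Suppose that, for all states $s,s'$ and all $\vartheta$ within distance $1$ of the initial trunk weights,*
$$\big|\phi(s;\vartheta)^\top\phi(s';\vartheta)-\mathbf 1\{s=s'\}\big|\le\iota,\qquad \|\partial_\vartheta\phi(s;\vartheta)\|_{\rm op}\le\iota.$$
*Then the bound of Theorem 1 for (D) holds at time $N$.*

Appendix A.2 verifies these conditions for a randomly initialized cosine layer of polynomial width. Such networks hardly generalize between states, and the proof depends on this.

### 2.4 Lower Bound for the Usual Order of Time Scales

The *lock* is the MDP with states $1,\dots,H$ and initial state $1$. Action $1$ has reward $0$ and leads to the next state, or ends the episode at state $H$. Action $0$ ends the episode with reward $-1$. An episode succeeds if it uses action $1$ throughout, and every other episode has regret $1$.

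**Theorem 3.** *Run (1)–(2) on the lock, with deterministic $a_n,b_n,d_n\in[0,1]$ and any actor decay rates in $[0,1]$. Let $\rho_n\ge0$ be non-increasing, with $a_n\le\rho_nb_n$. For any $m\ge1$, put*
$$D=\sum_{n<m}a_n,\qquad \rho=\rho_m+\sum_{n\ge m}\rho_nd_n,\qquad \Lambda=\sum_{j=1}^H\frac1{e^D+\rho j}.$$
*With probability at least $1/2$, none of the first $\lfloor e^{\Lambda/16}/4\rfloor$ episodes succeeds.*

If $\rho\le1/H$ for $m=1$, this time is exponential in $H$.

Now fix a schedule with $\rho_n\to0$ and $\sum_n\rho_nd_n<\infty$. Choosing $m$ large makes $\rho$ as small as we like, and $\Lambda\ge\rho^{-1}\log H-O(1)$ as $H\to\infty$. The time therefore exceeds every polynomial in $H$. This covers the classical condition $a_n=o(b_n)$ with summable critic decay. It also covers (D) with $a_n$ and $b_n$ exchanged.

The reward shift matters as well. If we add $1$ to the last reward in the lock, then all TD errors vanish until the first success. That success takes $2^H$ episodes on average, whatever the learning rates.

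## 3 Proof of Theorem 1

We first show that the regret is small if the critic stays nearly optimistic. We then show that the actor keeps it so. Throughout, $C$, $C_0$ and the constants in $O(\cdot)$ depend only on $n_0$ and $B$.

Put $\kappa_n=b_n/a_n$. In both schedules $b_n$ and $\kappa_n$ are non-increasing, $\kappa_n\le a_n\le1/2$, and
$$1\le\frac{a_n}{a_{n+1}}\le1+\frac{d_n}2,\qquad d_n+2b_nI_n(s)\le c_n(s)\le1,\qquad c_n(s)\kappa_n\le3a_n\big(d_n+b_nI_n(s)\big).\tag{4}$$
Since $\mathrm{Reg}(N)\le N$, we may assume $a\ge1/N$ under (C). Thus $\log(1/\kappa_n)\le CL$ for $n\le N$.

### 3.1 A Tool from Drift Analysis

The following lemma is a simple form of the argument of Hajek (1982).

**Lemma 1.** *Let $(y_n)_{n\ge m}$ be adapted, with $m\ge1$, values in $[-\infty,\infty)$ and $y_m\le K'$. Let $\gamma>0$. Suppose that:*

- *$y_{n+1}\le K'$ on $\{y_n<K\}$;*
- *$\mathbb E[e^{\gamma(y_{n+1}-y_n)}\mid\mathcal F_n]\le1$ on $\{y_n\ge K\}$.*

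*Then $\mathbb P(y_n\ge K'+x)\le ne^{-\gamma x}$.*

*Proof.* The assumptions give $\mathbb Ee^{\gamma y_{n+1}}\le\mathbb Ee^{\gamma y_n}+e^{\gamma K'}$. Iterate this and apply Markov's inequality. ∎

We check the second condition with the elementary bound
$$\mathbb Ee^{Z}\le\exp(\mathbb EZ+\mathbb EZ^2)\qquad\text{for }|Z|\le1.\tag{5}$$

When we study a state $s$ in episode $n$, we condition on the past up to the moment at which the episode reaches the layer of $s$, passes it, or ends. Then $I_n(s)$ is known, and the action at $s$ has not yet been drawn.

### 3.2 Application to the Actor-Critic Iteration

**The critic.** For a visited state $s=s_t$, define
$$Q_n(s,\alpha)=\mathbb E[r_t+V_n(s_{t+1})\mid\text{past},\ \alpha_t=\alpha],$$
$$u_n(s)=\sum_\alpha\pi^*(\alpha\mid s)\,Q_n(s,\alpha)-r_t-V_n(s_{t+1}).$$
So $u_n(s)$ is the amount by which the observed target falls short of the expected target under $\pi^*$. We average these shortfalls with the critic's own weights:
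$$E_1(s)=0,\qquad E_{n+1}(s)=(1-d_n)\big[E_n(s)+b_nI_n(s)\big(u_n(s)-E_n(s)\big)\big]+\zeta_n.\tag{6}$$

The next lemma holds for every actor and every action set. It only needs a non-increasing $b_n\le1$, together with $0\le\zeta_n\le d_n\le1$ and $\sum_n\zeta_n\le3$. Both schedules satisfy these conditions.

**Lemma 2.** *All values $V_n(s)$ and targets $r_t+V_n(s_{t+1})$ have modulus at most $1+\sum_i\zeta_i$.*

*Let $\varepsilon_{n,h}\ge0$ be possibly random numbers with $\varepsilon_{n+1,h}\ge(1-d_n)\varepsilon_{n,h}$. Consider a sample path on which $E_n(s)\le\varepsilon_{n,h}$ for all $n\le N$, all $h$ and all $s$ in layer $h$. On this path,*
$$\mathrm{Reg}(N)\le\sum_{n\le N}\sum_{h\le H}\varepsilon_{n,h}+CS\Big(\frac1{b_N}+\sum_{n\le N}\frac{d_n}{b_n}\Big).\tag{7}$$

*Proof.* For each $s$, take the smallest closed interval that contains the reward sums of all chains starting at $s$, including the empty chain. It contains $0$ and lies in $[-1,1]$. By induction, $V_n(s)$ and every target for $s$ lie within $\sum_{i<n}\zeta_i$ of this interval, because (1) forms convex combinations of the old value, the target and zero. This proves the first claim.

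Next we show, by backward induction over the layers, that
$$v^*(s)-V_n(s)\le\sum_{j\ge h}\varepsilon_{n,j}\qquad\text{for $s$ in layer $h$ and }n\le N.\tag{8}$$
Fix such an $s$. Put $X_n=v^*(s)-V_n(s)$ and $e_n=\sum_{j>h}\varepsilon_{n,j}$. At a visit, the induction hypothesis and (E2) give
$$\sum_\alpha\pi^*(\alpha\mid s)Q_n(s,\alpha)\ge v^*(s)-e_n.$$
Hence $\delta_t\ge X_n-e_n-u_n(s)$. Since $v^*(s)\le0$ and $e_{n+1}\ge(1-d_n)e_n$, the update (1) yields
$$X_{n+1}-e_{n+1}\le(1-d_n)\big[(1-b_nI_n(s))(X_n-e_n)+b_nI_n(s)u_n(s)\big]+\zeta_n.$$
As $X_1\le0$, comparison with (6) gives $X_n-e_n\le E_n(s)\le\varepsilon_{n,h}$. This proves (8).

Finally, the TD errors of an episode sum to $G_n-V_n(s_1^n)$. Put $\Sigma_n=\sum_sV_n(s)$. Summing (1) over the states gives
$$b_n\big(V_n(s_1^n)-G_n\big)\le\Sigma_n-\Sigma_{n+1}+CSd_n.$$
Divide by $b_n$ and sum over $n\le N$. Since $|\Sigma_n|\le4S$ and $1/b_n$ is non-decreasing, summation by parts bounds $\sum_n(\Sigma_n-\Sigma_{n+1})/b_n$ by $8S/b_N$. Adding (8) at the initial states proves (7). ∎

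In particular, $\delta_t$, $u_n(s)$ and $E_n(s)$ are bounded by a constant. It remains to prove $E_n(s)\le CLa_n$.

**The actor.** Fix $s$. We drop $s$, and where possible $n$, from the notation. Write
$$z=\theta_n(s),\qquad \pi=\sigma(z),\qquad q=\pi^*(1\mid s),\qquad \Delta=Q_n(s,1)-Q_n(s,0).$$
Let $x$ be the gradient step of the logit before weight decay, so $x=0$ without a visit. At a visit, $x=a\delta_t(\alpha_t-\pi)(1+O(a))$. Therefore $|x|\le Ca$, and
$$\begin{aligned}
\mathbb Ex&=a\pi(1-\pi)\big(\Delta+O(a)\big),&\qquad \mathbb E|x|&\le Ca\pi(1-\pi),\\
\mathbb Ex^2&\le Ca^2\pi(1-\pi),&\qquad \mathbb Eu&=(q-\pi)\Delta.
\end{aligned}\tag{9}$$

Let $m$ be the first index with $a_m\le1/L$, or $m=\infty$ if there is none.

**Lemma 3.** *With probability at least $1-p/2$,*
$$|\theta_n(s)|\le\log(1/\kappa_n)+C_0\qquad\text{for all $s$ and all }m\le n\le N.\tag{10}$$

*Proof.* For $n\ge1$ put
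$$y_n=\frac{|\theta_n(s)|-\log(1/\kappa_n)-K_0}{a_n},$$
where the constant $K_0$ is chosen below. Then $y_1<0$, and $y_n<0$ implies $y_{n+1}\le C$.

Suppose $y_n\ge0$. By (4) we have $(1-c)/a_{n+1}\le1/a_n$, and so
$$y_{n+1}-y_n\le\frac{|x|+\zeta-cK_0}{a_{n+1}}.$$
Moreover $\pi(1-\pi)\le e^{-|z|}\le\kappa$. Thus (9) gives $\mathbb E|x|\le CbI\le Cc$, and also $\zeta\le c$.

Choose a constant $\gamma>0$ with $\gamma|x|/a_{n+1}\le1$. By (5),
$$\mathbb Ee^{\gamma|x|/a_{n+1}}\le e^{2\gamma\mathbb E|x|/a_{n+1}}.$$
For a large constant $K_0$ we obtain $\mathbb Ee^{\gamma(y_{n+1}-y_n)}\le1$.

Lemma 1 and a union bound show that, with probability at least $1-p/2$, $y_n\le CL$ for all $s$ and all $n\le N$. For $n\ge m$ we have $a_nL\le1$, which gives (10). ∎

**A joint Lyapunov function.** A poor action at $s$ lowers the critic, but on average it also moves the actor toward $\pi^*$. We choose a potential for which these two effects cancel to first order:
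$$g_\kappa(z)=\kappa\big[e^{-z}+\kappa e^z-\log(\kappa e^z)\big],\qquad \Psi_\kappa(z)=q\,g_\kappa(z)+(1-q)\,g_\kappa(-z).$$

**Lemma 4.** *Let $0<\kappa\le1$, $\pi=\sigma(z)$ and $M(z)=|\Psi_\kappa'(z)|+\Psi_\kappa''(z)$.*

1. *$\Psi_\kappa$ is convex in $z$ and non-decreasing in $\kappa$. Also $\Psi_\kappa\ge\kappa$ and $\Psi_\kappa(0)\le\kappa(2+\log(1/\kappa))$.*
2. *$M\le5\Psi_\kappa$ and $\pi(1-\pi)M\le4\kappa$. Also $\Psi_\kappa''(z+x)\le e^{|x|}\Psi_\kappa''(z)$.*
3. *$|\pi(1-\pi)\Psi_\kappa'(z)-\kappa(\pi-q)|\le\kappa^2$.*

*Proof.* Put $y=\kappa e^z$. Then $y-\log y\ge\max\{1,y/2\}$, and
$$g_\kappa'=-\frac\kappa\pi+\kappa y,\qquad g_\kappa''=\kappa(e^{-z}+y),\qquad \partial_\kappa g_\kappa=e^{-z}+(y-\log y-1)+y\ge0.$$
Together with $1/\pi=1+e^{-z}$ and $\pi(1-\pi)e^{\pm z}\le1$, these formulas give all claims for $q=1$. The case $q=0$ follows by replacing $z$ with $-z$. The general case is a convex combination of the two. ∎

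**Lemma 5.** *With probability at least $1-p$, we have $E_n(s)\le CLa_n$ for all $s$ and all $n\le N$.*

*Proof.* For $n<m$ the claim follows from $|E_n|\le C$ and $La_n>1$. For $n\ge m$ put
$$Y_n=E_n(s)+\Psi_{\kappa_n}(\theta_n(s)),\qquad y_n=Y_n/a_n.$$
From the first time at which (10) fails for $s$, redefine $y_n=-\infty$. Before that time, $\Psi_\kappa$ and its derivative are bounded by a constant at all arguments used below.

We have $y_m\le CL$. For $m=1$ this follows from Lemma 4(1) and $\kappa\le a$. For $m>1$ it follows from $a_m\ge1/(2L)$.

*The gradient step.* Write $\Psi=\Psi_\kappa(z)$ and $\tilde\Psi=\Psi_\kappa(z+x)$. By Lemma 4(2),
$$\tilde\Psi-\Psi=\Psi_\kappa'(z)x+O\big(\Psi_\kappa''(z)x^2\big),\qquad |\tilde\Psi-\Psi|\le CM|x|.$$
At a visit, (9), Lemma 4 and the relations $a\kappa=b$, $\kappa\le a$ give
$$\mathbb E(\tilde\Psi-\Psi)=-b(q-\pi)\Delta+O(ab),$$
$$\mathbb E(\tilde\Psi-\Psi)^2\le Ca^2\pi(1-\pi)M^2\le Cab\,\Psi.$$
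The leading term in the first line equals $-b\,\mathbb Eu$. Hence the variable
$$W=bu+(1-2b)(\tilde\Psi-\Psi)$$
satisfies
$$|W|\le Ca,\qquad \mathbb EW\le Cab,\qquad \mathbb EW^2\le Cab\,(a+\Psi).\tag{11}$$

*The decay step.* Monotonicity in $\kappa$ and convexity in $z$ give
$$\Psi_{\kappa_{n+1}}(\theta_{n+1}(s))\le(1-c)\tilde\Psi+c\,\Psi_\kappa(0)+C\zeta.$$
By (4) and Lemma 4(1),
$$1-c\le(1-d)(1-2bI),\qquad c\,\Psi_\kappa(0)+\zeta\le CLa(d+bI).$$
Adding the recursion (6), we obtain
$$Y_{n+1}\le(1-d)\big[(1-bI)Y_n+I(W-b\Psi)\big]+CLa(d+bI).$$
Put $\varrho=(1-d)a_n/a_{n+1}$, which lies in $(0,1-d/2]$. Then
$$y_{n+1}\le\varrho(1-bI)\,y_n+\varrho I\,\frac{W-b\Psi}{a}+CL(d+bI).\tag{12}$$

*The drift.* Let $\gamma>0$ be a small constant. By (5) and (11), at a visit,
$$\log\mathbb E\exp\Big(\gamma\varrho\,\frac{W-b\Psi}a\Big)\le\gamma\varrho\Big(Cb-\frac{b\Psi}a\Big)+C\gamma^2\varrho^2\Big(b+\frac{b\Psi}a\Big)\le C\gamma b.$$
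In the last step, the negative term supplied by weight decay absorbs the variance of the actor.

We also have $\varrho(1-bI)\le1-(d+bI)/4$. Let $K$ be a sufficiently large constant multiple of $L$. Then (12) gives $\mathbb Ee^{\gamma(y_{n+1}-y_n)}\le1$ on $\{y_n\ge K\}$, and $y_{n+1}\le CL$ on $\{y_n<K\}$.

By Lemma 1 and a union bound, $y_n\le CL$ for all $s$ and all $m\le n\le N$, with probability at least $1-p/2$. On the event of Lemma 3, none of these $y_n$ was redefined. Since $\Psi\ge0$, the claim follows. ∎

**Proof of Theorem 1.** By (4), the numbers $\varepsilon_{n,h}=CLa_n$ satisfy the condition of Lemma 2. Lemmas 2 and 5 therefore give, with probability at least $1-p$,
$$\mathrm{Reg}(N)\le CHL\sum_{n\le N}a_n+CS\Big(\frac1{b_N}+\sum_{n\le N}\frac{d_n}{b_n}\Big).$$
Under (D), both sums and $1/b_N$ are $O(N^{3/4})$. Under (C), the right side is $C(HLaN+S/a^2)$. ∎

**Conclusions and Outlook.** Plain actor-critic updates with weight decay explore every finite episodic MDP in polynomial time when the critic is slow and zero is an optimistic value.

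The guarantee concerns the average over episodes, not the last iterate. Its rates are worse than the $\sqrt N$ regret attained with bonuses (Azar et al., 2017). It does not cover critics that generalize freely between states, so it complements the local theorem of Holzleitner et al. (2020) rather than containing it.

Such critics, multi-step advantages, Adam and RUDDER remain open. So does the case of a fast critic whose weight decay is too strong for Theorem 3 to apply.

## A Appendix

### A.1 Details on Softmax Policies: Proof of Theorem 2

Here $\zeta_n=0$, so Lemma 2 gives $|V_n|\le1$ and $|Q_n|\le1$. Since the environment is an MDP, $Q_n(s,\alpha)$ is defined at every state, visited or not. Moreover
$$|Q_{n+1}-Q_n|\le\max_s|V_{n+1}(s)-V_n(s)|\le3b_n.$$
We may assume $N\ge S$, because $\mathrm{Reg}(N)\le N$.

Fix a state $s$, write $\pi_\theta=\mathrm{softmax}(\theta)$, and put
$$F_n(\theta)=\pi_\theta^\top Q_n(s,\cdot)-\tau_n\Omega(\theta).$$
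At the current logits $\theta=\theta_n(s)$, let $\Delta_\alpha=Q_n(s,\alpha)-\pi_\theta^\top Q_n(s,\cdot)$. Call a visit *bad* if $\max_\alpha\Delta_\alpha>\eta_n$.

**Step 1: at a bad visit, $\|\nabla F_n\|\ge\tau_n/|\mathcal A|$.** For (a) we use the log barrier argument of Agarwal et al. (2021). The partial derivative for a maximizing action is
$$\pi_\theta(\alpha)(\Delta_\alpha-\tau_n)+\frac{\tau_n}{|\mathcal A|}\ge\frac{\tau_n}{|\mathcal A|}.$$

For (b), suppose that all partial derivatives have modulus at most $\tau_n$. With $X=1/(\tau_n\sum_\alpha e^{\theta_\alpha})$, this says
$$|Xe^{\theta_\alpha}\Delta_\alpha-\theta_\alpha|\le1\qquad\text{for all }\alpha.$$
For a maximizing action, the inequality $1+\theta_\alpha\le e^{\theta_\alpha}$ gives $X<1/\eta_n$.

For any action with $\theta_\alpha\le-2$, the bound $|\Delta_\alpha|\le2$ gives $2Xe^{\theta_\alpha}\ge1$. Hence $e^{\theta_\alpha}\ge\eta_n/8$ for every action.

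The update (3) preserves $\sum_\alpha\theta_\alpha=0$, so $e^{\theta_\alpha}\le(8/\eta_n)^{|\mathcal A|-1}$. Therefore
$$X\ge\frac{16^{|\mathcal A|}}{|\mathcal A|\,8^{|\mathcal A|-1}\,\eta_n}>\frac1{\eta_n},$$
which is a contradiction.

**Step 2: there are few bad visits.** The second derivative of $\pi_\theta^\top Q$ in a direction $v$ is
$$\mathbb E_{\pi_\theta}\big[(Q-\mathbb E_{\pi_\theta}Q)(v-\mathbb E_{\pi_\theta}v)^2\big].$$
Its modulus is at most $2\|v\|^2$. The Hessian of $\Omega$ has norm at most $1$. So $\nabla F_n$ is $3$-Lipschitz.

The bracket in (3) has conditional mean $\nabla F_n$ and bounded norm. In case (b), boundedness uses $\|\theta_n(s)\|\le C/\tau_n$, which follows from (3) by induction. Also $F_{n+1}\ge F_n-3b_n$ pointwise, since $\Omega\ge0$ and $\tau_n$ decreases. With $a_n^2=b_n$ we obtain
$$\mathbb E\big[F_{n+1}(\theta_{n+1}(s))-F_n(\theta_n(s))\big]\ge a_n\,\mathbb E\big[I_n(s)\|\nabla F_n(\theta_n(s))\|^2\big]-Cb_n.$$
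We have $F_n\le1$ and $F_1(0)\ge-1$. Sum over $n\le N$ and over the states, and use Step 1. The number $N_{\rm bad}$ of bad visits satisfies
$$\mathbb EN_{\rm bad}\le\frac{CS|\mathcal A|^2N^k}{k\,a_N\tau_N^2}.\tag{13}$$

**Step 3: the shortfalls.** At a visit,
$$u_n(s)\le\xi_n(s)+\eta_n+2\cdot\mathbf 1\{\text{bad}\},$$
where $\xi_n(s)=\pi_\theta^\top Q_n(s,\cdot)-r_t-V_n(s_{t+1})$ is bounded and has conditional mean zero. The recursion (6) is linear and monotone in $u_n$, so we can bound the three contributions separately.

*The noise.* Divided by $a_n$, the contribution of $\xi_n$ starts at zero and satisfies (11) and (12) with $\Psi=0$ and $W=b_n\xi_n$. This uses $b_n=a_n^2$ and $a_n/a_{n+1}\le1+d_n/2$. The drift step in the proof of Lemma 5 bounds the contribution by $CLa_n$, for all $s$ and $n\le N$, with probability at least $1-p$. We take $p=1/(2N)$.

*The tolerance.* The contribution of $\eta_n$ is at most $\eta_n$. This follows by induction from $(1-d_n)\eta_n\le\eta_{n+1}$.

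*The bad visits.* In layer $h$ their contribution is at most $\Gamma_{n,h}$, where $\Gamma_{1,h}=0$ and
$$\Gamma_{n+1,h}=(1-d_n)\big(\Gamma_{n,h}+2b_n\mathbf 1\{\text{episode $n$ has a bad visit in layer }h\}\big).$$
A bad visit in episode $i$ adds
$$2b_i\sum_{n=i+1}^N\frac{i+14}{n+14}\le2(i+15)^k\log\frac{N+14}{i+14}\le\frac{CN^k}{k}$$
to $\sum_{n\le N}\Gamma_{n,h}$.

Apply Lemma 2 with $\varepsilon_{n,h}=CLa_n+\eta_n+\Gamma_{n,h}$. The exceptional event contributes at most $1/2$ to the expected regret. Using $H\le S\le N$ and $k\le1/9$, we find
$$\mathbb E\,\mathrm{Reg}(N)\le CSN^{1-k}+\frac{CN^k}{k}\,\mathbb EN_{\rm bad}.$$
Put $j=1$ in case (a) and $j=|\mathcal A|$ in case (b), so that $k=1/(4j+5)$. By (13), the exponent of $N$ in the last term is
$$2k+\frac{1-k}2+2jk=1-k.$$
This proves both parts. ∎

### A.2 Details on Networks: Proof of Corollary 3

We show by induction on $n\le N$ that the trunk weights stay within distance $1$ of their initial value, and that the outputs follow (1)–(2) up to (U2).

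As long as this holds, the TD errors are bounded by Lemma 2, and $\|\phi\|\le\sqrt2$. The heads then have norm at most $CHN$. One trunk update has norm at most $CH^2N\iota$, so the total displacement is at most $CH^2N^2\iota$. This is at most $1$ if $c$ is small.

With the trunk held fixed, the head updates change the outputs as in (1)–(2), up to an error $CH\iota$. The trunk update adds an error of at most $CHN\cdot\iota\cdot H^2N\iota$. For small $c$, the sum of the two errors is at most
$$CcN^{-2}\le(N+n_0)^{-5/4}\le a_nd_n.$$
This is (U2), so Theorem 1 applies. ∎

For an example, suppose the states have inputs $x_s$ with $\|x_s\|\le1$ and pairwise distances at least $r>0$. Following Rahimi & Recht (2007), let
$$\phi_i(s;\vartheta)=\sqrt{2/M}\,\cos(\omega_i^\top x_s+\varphi_i),\qquad i=1,\dots,M,$$
with trainable $\vartheta=(\omega_i,\varphi_i)_i$. Draw all initial weights independently. Let each $\varphi_i$ be a uniform phase, and let each $\omega_i$ be centered Gaussian with covariance $2r^{-2}\log(4/\iota)$ times the identity.

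The expected inner product of the features is $1$ for equal states and lies in $[0,\iota/4]$ for distinct states. The Jacobian has operator norm at most $2/\sqrt M$ everywhere. Hence the inner products change by $O(M^{-1/2})$ on the unit ball around the initial weights. By Hoeffding's inequality, the conditions of Corollary 3 hold with probability at least $1-p$ once $M\ge C\iota^{-2}\log(2S/p)$.

### A.3 Details on the Lower Bound: Proof of Theorem 3

We may assume $\rho<\infty$, since otherwise the claim is empty. Change the reward for action $1$ at state $H$ to $-1$. The two runs coincide until the first episode that uses action $1$ throughout, so it suffices to study the modified MDP.

Put $U_n(h)=1+V_n(h)\in[0,1]$ for $h\le H$, and $U_n(H+1)=0$. At state $h$, the TD error is $U_n(h+1)-U_n(h)$ after action $1$, and $-U_n(h)$ after action $0$.

**The total optimism is limited.** Put $f_n(h)=I_n(h)U_n(h)$ and $f_n(H+1)=0$. The update (1) gives
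$$b_n\big(f_n(h)-f_n(h+1)\big)\le U_n(h)-U_{n+1}(h)+d_n.$$
Multiply by $\rho_n$ and sum from $n=m$. Since $\rho_n$ is non-increasing and $0\le U_n\le1$, every partial sum of the right side is at most $\rho$. Backward induction over $h$ yields
$$\sum_{n\ge m}a_nf_n(h)\le\sum_{n\ge m}\rho_nb_nf_n(h)\le\rho\,(H-h+1).\tag{14}$$

**The actor therefore moves little.** Let $z=\theta_n(h)$ and $\pi=\sigma(z)$, and let $x$ be the gradient step, so $|x|\le a_n\le1$. This step raises $\max\{1,e^z\}$ by at most $2e^z\max\{x,0\}$. Weight decay does not raise it.

After action $1$ we have $x\le a_n(1-\pi)U_n(h+1)$. After action $0$, which has probability $1-\pi$, we have $x\le a_nU_n(h)$. Since $e^z(1-\pi)\le1$, the expected increase in episode $n$ is at most
$$2a_n\,\mathbb E\big[f_n(h)+f_n(h+1)\big].$$
For $n\le m$ we have $|\theta_n(h)|\le D$. Define
$$Z_h=\sup_n\big(1+e^{\theta_n(h)}\big),\qquad w_h=\frac1{e^D+\rho(H-h+1)}.$$
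By (14), $\mathbb EZ_h\le1+e^D+4\rho(H-h+1)\le4/w_h$.

**Success is unlikely.** We have $\sum_hw_h=\Lambda$, and so $\mathbb E\sum_hw_h^2Z_h\le4\Lambda$. With probability at least $3/4$, this sum is at most $16\Lambda$. On that event, the Cauchy–Schwarz inequality gives $\sum_h1/Z_h\ge\Lambda/16$. Consequently, for every $n$,
$$p_n:=\prod_h\sigma(\theta_n(h))\le\exp\Big(-\sum_h\frac1{Z_h}\Big)\le e^{-\Lambda/16}.$$

The number $p_n$ is the conditional probability that episode $n$ uses action $1$ throughout. The probability that it does so while $p_n\le e^{-\Lambda/16}$ is therefore at most $e^{-\Lambda/16}$. Hence a success within $N$ episodes has probability at most $1/4+Ne^{-\Lambda/16}$. For $N\le e^{\Lambda/16}/4$ this is at most $1/2$. ∎
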